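# Optimal oracle inequalities for cross-validation of stable statistics

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lecué and Mitchell suggested that cross-validation, followed by retraining on all the data, may satisfy oracle inequalities when the candidates are stable. We prove such inequalities for bounded contrasts under a margin assumption. They hold in deviation and compare with the realized risks at the full sample size $n$. For regression with responses in $[0,1]$ and $p$ candidates that are $\beta$-uniformly stable, we show that the optimal distribution-free residual has order $\min\{1,(\beta+1/n)\log p\}$, whatever the leading constant. Leave-one-out attains it with any leading constant above one, and an aggregate attains it with constant one. In the worst case, $V$-fold cross-validation pays an additional term of order $\min\{1,(n\beta/V)^2\}$. Our stability assumption also covers local rules such as nearest neighbors.

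**AMS 2000 subject classifications:** Primary 62G99; secondary 62G08, 60E15.

**Keywords and phrases:** Adaptation, aggregation, cross-validation, stability, minimax lower bound.

## 1. Introduction

In this paper, we study cross-validation (CV) in its usual form: candidates are compared on splits of the data, and the winner is retrained on the whole sample. General oracle inequalities, such as those of [23] and [16], concern estimators trained on part of the data. Their residual is at best of order $(\log p)/n_C$, where $p$ is the number of candidates and $n_C$ the size of one test set, so they say nothing about leave-one-out. Lecué and Mitchell [16] showed that retraining can fail for arbitrary candidates. They left open whether stability in the sense of [7] is a remedy, whether their inequalities have a counterpart in deviation, and how many folds should be used. We address these questions for stable candidates.

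Precise results are available for estimators with a linear structure (cf. [18, 2, 4]), and for Lipschitz estimators of a Gaussian mean (cf. [5]). The theory based on stability, which goes back to [10, 14, 7], has mostly studied the estimation of the risk of one algorithm; see [19] for recent results. The concentration inequalities of [11, 8] lead to a residual of order $\beta(\log n)\log p+\sqrt{(\log p)/n}$ for $\beta$-uniformly stable candidates. Fast rates, with the same factor $\log n$, were obtained in [15] for a single stable approximate empirical risk minimizer. The bias of $V$-fold CV for stable algorithms was pointed out in [1]. To our knowledge, the best possible residual for stable candidates was not known, for CV or for any other procedure.

We use the framework of [16]. Let $Z,Z_1,\dots,Z_n$ be i.i.d. with distribution $\pi$ on a measurable space $\mathcal Z$, and write $Ph=\int h\,d\pi$. Given a contrast $Q:\mathcal Z\times\mathcal F\to\mathbb R$, the risk of $f\in\mathcal F$ is $R(f)=\mathbb EQ(Z,f)$. We assume that it has a minimizer $f^*$ and put $\mathcal E(f)=R(f)-R(f^*)$. Our main example is the following.

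**Bounded regression:** Here $Z=(X,Y)\in\mathcal X\times[0,1]$, the elements of $\mathcal F$ are the measurable functions from $\mathcal X$ to $[0,1]$, and $Q((x,y),f)=(y-f(x))^2$. Then $f^*$ is the regression function and $\mathcal E(f)=\|f-f^*\|^2$, the norm being that of $L^2(P^X)$.

A data set is a finite multiset of points of $\mathcal Z$, and a statistic is a map $\hat f$ from data sets to $\mathcal F$. In particular, statistics do not depend on the order of the observations. Given statistics $\hat f_1,\dots,\hat f_p$ and the sample $D^{(n)}=\{Z_1,\dots,Z_n\}$, the goal set in [16] is a procedure $\bar f$ such that

$$\mathbb E\,\mathcal E(\bar f(D^{(n)}))\le C\min_{j\le p}\mathbb E\,\mathcal E(\hat f_j(D^{(n)}))+r,\tag{1.1}$$

with a leading constant $C\ge1$ and a small residual $r$. The same sample size appears on both sides.

Our upper bounds rest on a Bernstein inequality for CV criteria which distinguishes the *largest* influence of an observation from its *average* influence. For the $k$-nearest neighbor rule, the first is of order $1/k$, whereas the second is of order $1/n$ up to a logarithm. This distinction makes the residual small enough for nonparametric problems. Our lower bound applies to all procedures. Together, they determine the optimal order of $r$ in (1.1) for uniformly stable statistics in bounded regression.

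Section 2 contains the procedures and their oracle inequalities, and Section 3 the lower bounds. Applications are given in Section 4 and proofs in Section 5. Throughout, $n,p\ge2$, all sets and maps are assumed measurable, and $c,c'$ are positive absolute constants that may change from line to line.

## 2. Procedures and oracle inequalities

### 2.1. Cross-validation with retraining

Let $V\ge2$ divide $n$, and cut $\{1,\dots,n\}$ into blocks $I_1,\dots,I_V$ of size $n_C=n/V$. The training sets are $D_k=\{Z_i:i\notin I_k\}$. The $V$-fold criterion is

$$R_{n,V}(\hat f)=\frac1n\sum_{k=1}^V\sum_{i\in I_k}Q(Z_i,\hat f(D_k)),$$

and the $V$-fold CV procedure is

$$\bar f_{VCV}=\hat f_{\hat\jmath}(D^{(n)}),\qquad \hat\jmath\in\operatorname{Arg}\min_{j\le p}R_{n,V}(\hat f_j).$$

Leave-one-out is the case $V=n$; then $D_i$ denotes the sample without $Z_i$. We write

$$\mathcal E_j=\mathcal E(\hat f_j(D^{(n)}))$$

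for the realized excess risk of the $j$th candidate on the full sample.

### 2.2. Assumptions

The first assumption is the margin assumption of [16], with bounded excess losses in place of sub-exponential ones.

**(A)** *There are $\kappa\ge1$ and $K\ge1$ such that every value $f$ of the statistics satisfies*

$$|Q(\cdot,f)-Q(\cdot,f^*)|\le1,\qquad P\big(Q(\cdot,f)-Q(\cdot,f^*)\big)^2\le K\,\mathcal E(f)^{1/\kappa}.$$

It holds in bounded regression with $\kappa=1$ and $K=4$. In the second assumption, $D\triangle D'$ is the symmetric difference, counted with multiplicities.

**(S)** *There are a collection $\mathcal G$ of data sets, functions $w_j:\mathcal Z^2\to[0,\beta_j]$ and numbers $\tau,\delta\ge0$ with the following properties.*

1. *For all $j$, all $z\in\mathcal Z$ and all $D,D'\in\mathcal G$,*
$$|Q(z,\hat f_j(D))-Q(z,\hat f_j(D'))|\le\sum_{z'\in D\triangle D'}w_j(z,z').$$
2. *For all $j$ and $z'$, $\int w_j(z,z')\,\pi(dz)\le\tau$.*
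3. *With probability at least $1-\delta$, the sets $D^{(n)},D_1,\dots,D_V$ all belong to $\mathcal G$.*

Thus $w_j(z,z')$ bounds the influence of the training point $z'$ on the loss at $z$. Its maximum is at most $\beta_j$, and its average over $z$ is at most $\tau$. All these objects may depend on $\pi$, since the procedures do not use them.

**Definition 2.1.** In bounded regression, a statistic $\hat f$ is *$\beta$-uniformly stable*, for $\beta\in[0,1]$, when $\|\hat f(D\cup\{z\})-\hat f(D)\|_\infty\le\beta$ for all $D$ and $z$.

This is the uniform stability of [7], expressed on predictions. It implies (S), with $\mathcal G$ the collection of all data sets, $\beta_j=\tau=2\beta$ and $\delta=0$.

### 2.3. Oracle inequalities for cross-validation

**Theorem 2.2.** *Assume (A) and (S). Let $a\in(0,1)$, $x>0$, $u=x+\log(7p)$ and $\beta_{\max}=\max_j\beta_j$. With probability at least $1-\delta-e^{-x}$,*

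$$(1-a)\,\mathcal E(\bar f_{VCV})-a\beta_{\hat\jmath}\le\min_{j\le p}\big[(1+a)\mathcal E_j+a\beta_j\big]+\frac ca\,\rho(u)+2n_C\tau,$$

*where*

$$\rho(u)=K\Big(\frac un\Big)^{\frac{\kappa}{2\kappa-1}}+u\Big(\tau+\frac{1+\beta_{\max}(u+\log n)}n\Big).$$

The first term of $\rho$ is the margin term of [16, Theorem 2.4], with $n$ in place of $n_C$. For leave-one-out, the last term is absorbed by $\rho$. The largest influence only appears multiplied by $a$ or divided by $n$.

For uniformly stable statistics in regression, the bound simplifies and the cost of retraining is squared.

**Corollary 2.3.** *In bounded regression, let $\hat f_1,\dots,\hat f_p$ be $\beta$-uniformly stable. For $a\in(0,1]$ and $x>0$, with probability at least $1-e^{-x}$,*

$$\mathcal E(\bar f_{VCV})\le(1+a)\min_{j\le p}\mathcal E_j+\frac ca\Big[\Big(\beta+\frac1n\Big)(x+\log p)+(n_C\beta)^2\Big].$$

### 2.4. Aggregation of leave-one-out predictions

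To reach leading constant one, we apply the $Q$-aggregation criterion (cf. [9, 17]) to the leave-one-out predictions. For $\theta$ in the simplex $\Theta$ of $\mathbb R^p$, with vertices $e_1,\dots,e_p$, put

$$\hat R(\theta)=\frac1n\sum_{i=1}^n\Big(Y_i-\sum_{j=1}^p\theta_j\hat f_j(D_i)(X_i)\Big)^2.$$

We define

$$\bar f_{QCV}=\sum_{j=1}^p\hat\theta_j\hat f_j(D^{(n)}),\qquad \hat\theta\in\operatorname{Arg}\min_{\theta\in\Theta}\Big[\hat R(\theta)+\sum_{j=1}^p\theta_j\hat R(e_j)\Big].$$

This is a convex quadratic program with no tuning parameter.

**Theorem 2.4.** *In bounded regression, let $\hat f_1,\dots,\hat f_p$ be $\beta$-uniformly stable. For every $x>0$, with probability at least $1-e^{-x}$,*

$$\mathcal E(\bar f_{QCV})\le\min_{j\le p}\mathcal E_j+c\Big(\beta+\frac1n\Big)(x+\log p).$$

For $\beta=0$, this is the optimal rate of aggregation of fixed functions (cf. [22, 17]). When $\beta=O(1/n)$, using the same observations for training and aggregation therefore costs only a constant factor in the residual.

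## 3. Lower bounds

Put

$$\psi=\min\Big\{1,\Big(\beta+\frac1n\Big)\log p\Big\}.$$

Since the excess risk is quadratic, one might hope to replace $\beta$ by $\beta^2$, at least with a large leading constant. This is impossible, even when one of the candidates is almost always exactly right.

**Theorem 3.1.** *For all $n,p\ge2$, $\beta\in[0,1]$ and $\varepsilon>0$, there are a finite set $\mathcal X$, a finite family $\mathcal P$ of distributions on $\mathcal X\times[0,1]$ with uniform design, and $\beta$-uniformly stable statistics $\hat f_1,\dots,\hat f_p$ such that*

$$\max_{\pi\in\mathcal P}\min_{j\le p}\mathbb E\,\mathcal E_j\le\varepsilon\qquad\text{and}\qquad\inf_{\bar f}\max_{\pi\in\mathcal P}\mathbb E\,\mathcal E(\bar f)\ge c\,\psi.$$

*The infimum is over all procedures based on $Z_1,\dots,Z_n$, possibly randomized.*

Fix $C\ge1$. Let $r^*$ be the infimum of the numbers $r$ with the following property: for every covariate space and every family of $p$ statistics that are $\beta$-uniformly stable, some procedure satisfies (1.1) for all distributions in bounded regression. Let $r_V$ be the same infimum when the procedure must be $V$-fold CV.

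**Corollary 3.2.** *For every $C\ge1$, we have $c\psi\le r^*\le c'\psi$. If $C>1$, then, up to factors depending only on $C$,*

$$r_V\asymp\min\big\{1,\ \psi+(n\beta/V)^2\big\}.$$

*In particular, leave-one-out attains the optimal order for every $C>1$.*

*Proof.* The upper bounds follow by integrating Theorem 2.4 and Corollary 2.3 in $x$, and from $\mathcal E\le1$. Theorem 3.1, with $\varepsilon\to0$, gives $r_V\ge r^*\ge c\psi$.

For the remaining term, take $Y\equiv0$ and $s=\min\{1,n_C\beta\}$. The statistics

$$\hat f_1(D)\equiv s\min\{1,(n-|D|)_+/n_C\},\qquad\hat f_j(D)\equiv s/2\quad(j\ge2)$$

are $\beta$-uniformly stable. If $s>0$, then $V$-fold CV selects some $j\ge2$ and has excess risk $s^2/4$, while $\mathcal E_1=0$. ∎

The last example is a stable version of [16, Example 2.8], and exhibits the bias studied in [1].

**Remark 3.3.** If $\beta=1/n$ and $\log p\le n$, the residual of $V$-fold CV has the optimal order $(\log p)/n$ exactly when $V\gtrsim\sqrt{n/\log p}$. For fixed $V$, the worst-case residual does not tend to zero.

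**Remark 3.4.** Theorem 3.1 concerns guarantees valid for all bounded responses, and its proof uses specially designed noise distributions. It does not exclude a smaller residual under a prescribed noise model.

## 4. Applications

### 4.1. Adaptive choice of the number of nearest neighbors

Consider bounded regression on $\mathbb R^d$. For $1\le k\le n-1$, let $\hat f_k(D)(x)$ be the average response of the $k$ points of $D$ closest to $x$. Ties are broken lexicographically, and the value is $0$ if $|D|<k$. Let $\hat k$ be selected by leave-one-out. Below, $c_d$ denotes constants depending only on $d$.

**Theorem 4.1.** *Assume that $X$ has a Lebesgue density and that $\operatorname{Var}(Y\mid X)\ge\sigma^2>0$ almost surely. For every $a\in(0,1]$, with probability at least $1-1/n$,*

$$\|\hat f_{\hat k}(D^{(n)})-f^*\|^2\le(1+a)\min_{1\le k\le n-1}\|\hat f_k(D^{(n)})-f^*\|^2+\frac{c_d\log^2n}{a\sigma^2n}.$$

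No smoothness of $f^*$ is required, and there is no condition on the size or the support of the density. For comparison, [3] obtains a residual of order $\sqrt{(\log n)/n}$ for the in-sample error, allowing sub-Gaussian noise with no lower bound on its variance. That residual exceeds the oracle risk whenever the latter decays faster than $n^{-1/2}$.

### 4.2. Adaptive choice of a kernel and a regularization parameter

Let $\mathcal H_j$ be a reproducing kernel Hilbert space whose kernel is bounded by one. Let $\ell_j(y,\cdot)$ be nonnegative, convex and $1$-Lipschitz. Define $\hat f_j(D)$ by minimizing

$$\sum_{(x,y)\in D}\ell_j(y,f(x))+n\lambda_j\|f\|_{\mathcal H_j}^2$$

and clipping the minimizer to $[0,1]$. By strong convexity, adding a point moves the minimizer by at most $1/(2n\lambda_j)$ in $\mathcal H_j$, hence in supremum norm (cf. [7]). If all $\lambda_j\ge\lambda_0$ for some $\lambda_0\in[1/n,1]$, Theorem 2.4 gives, in bounded regression and with probability at least $1-e^{-x}$,

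$$R(\bar f_{QCV})\le\min_{j\le p}R(\hat f_j(D^{(n)}))+\frac{c(x+\log p)}{n\lambda_0}.$$

## 5. Proofs

### 5.1. Preliminaries on concentration

For independent centered variables $g_i$, the product $\prod_i(1+g_i)$ has mean one. The next lemma bounds this mean when each factor depends weakly on all the other variables. It can be read as a nonlinear Hanson–Wright inequality under a Dobrushin-type condition.

The preprint [20], which we quote from memory and do not rely on, removes the factor $\log n$ from the inequality of [8] by working on the discrete cube and then using two copies of the sample. We follow the same two steps. We claim no novelty for the lemma, or for its fixed-point argument, in the case where all the influences are equal.

**Lemma 5.1.** *Let $G\subset\{-1,1\}^n$, and let $(c_{il})$ be a nonnegative matrix with zero diagonal and $\max_l\sum_ic_{il}\le1/11$. Suppose that $h_1,\dots,h_n:G\to[-1/2,1/2]$ satisfy*

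$$|h_i(\epsilon)-h_i(\epsilon')|\le\sum_{l:\epsilon_l\ne\epsilon'_l}c_{il},\qquad\epsilon,\epsilon'\in G.$$

*Then*

$$2^{-n}\sum_{\epsilon\in G}\prod_{i=1}^n\big(1+\epsilon_ih_i(\epsilon)\big)\le\exp\Big(30\sum_{i,l}c_{il}^2\Big).$$

*Proof.* Let $U_1,\dots,U_n$ be independent and uniform on $[-1,1]$. Call $\epsilon\in G$ *fixed* if $\epsilon_i(h_i(\epsilon)-U_i)>0$ for all $i$. The $i$th condition has probability $(1+\epsilon_ih_i(\epsilon))/2\ge1/4$. Hence the quantity to be bounded is $\mathbb EN$, where $N$ is the number of fixed points.

Put $B_{il}=2c_{il}$. Let $\epsilon,\epsilon'\in G$ differ exactly on a set $A$. If both are fixed, then $U_i$ lies between $h_i(\epsilon)$ and $h_i(\epsilon')$ for every $i\in A$. Therefore

$$\mathbb P(\epsilon'\text{ fixed}\mid\epsilon\text{ fixed})\le\prod_{i\in A}\sum_{l\in A}B_{il}.$$

Summing over $\epsilon'$ gives $(\mathbb EN)^2\le\mathbb EN^2\le S\,\mathbb EN$, where

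$$S=\sum_{A\subset\{1,\dots,n\}}\ \sum_{\phi:A\to A}\ \prod_{i\in A}B_{i\phi(i)}.$$

Thus $\mathbb EN\le S$.

A map $\phi:A\to A$ permutes its set $A_0$ of cyclic points. It sends the set $A_s$ of points at distance $s\ge1$ from $A_0$ into $A_{s-1}$. For a given $A_0$, the total weight of the non-cyclic parts is therefore at most $F_n(A_0)$, where $F_0=1$ and

$$F_m(A_0)=\sum_{A_1\subset\{1,\dots,n\}}F_{m-1}(A_1)\prod_{i\in A_1}\sum_{l\in A_0}B_{il}.$$

The column sums of $B$ are at most $2/11\le1/(2e)$. By induction on $m$,

$$F_m(A_0)\le\prod_{i=1}^n\Big(1+e\sum_{l\in A_0}B_{il}\Big)\le e^{|A_0|}.$$

A permutation is a set of disjoint cycles, and cycles of length one have weight zero. Dropping the disjointness constraint, we obtain

$$S\le\sum_{A_0}\ \sum_{\phi\text{ permutation of }A_0}\ \prod_{i\in A_0}eB_{i\phi(i)}\le\exp\Big(\sum_{m\ge2}\frac{e^m}m\operatorname{tr}B^m\Big).$$

The eigenvalues of $B$ have modulus at most $1/(2e)$. By Schur's inequality, their squared moduli sum to at most $\sum B_{il}^2$. Hence $\operatorname{tr}B^m\le(2e)^{2-m}\sum B_{il}^2$, and

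$$\log S\le e^2\sum B_{il}^2\le30\sum c_{il}^2.\qquad∎$$

We now derive the Bernstein inequality. In its statement, samples are ordered.

**Proposition 5.2.** *Let $G\subset\mathcal Z^n$, and let $w:\mathcal Z^2\to[0,\beta]$ satisfy $\sup_{z'}\int w(z,z')\,\pi(dz)\le\tau$. Let $\varphi_i:\mathcal Z^n\times\mathcal Z\to[-1,1]$ be such that, for all $i$, $z$ and $\mathbf z,\mathbf z'\in G$,*

$$|\varphi_i(\mathbf z,z)-\varphi_i(\mathbf z',z)|\le\sum_{l\ne i:\ z_l\ne z'_l}\big[w(z,z_l)+w(z,z'_l)\big].\tag{5.1}$$

*Let $u>0$, $\gamma\ge8n\tau+2\beta(u+\log(2n))$ and $0<\lambda\le1/(11(1+\gamma))$. Write $\mathbf Z=(Z_1,\dots,Z_n)$, $g_i=\varphi_i(\mathbf Z,\cdot)$ and $v=n^{-1}\sum_iPg_i^2$. Outside an event of probability at most $7e^{-u}$, the condition $\mathbf Z\in G$ implies*

$$\Big|\frac1n\sum_{i=1}^n\big(g_i(Z_i)-Pg_i\big)\Big|\le8\lambda v+240\lambda\beta\gamma+\frac{4u}{\lambda n}.$$

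*Proof.* Take $2n$ independent variables $Z_i^+,Z_i^-$ with law $\pi$, and independent uniform signs $\epsilon_i$. Put $\mathbf Z^\epsilon=(Z_i^{\epsilon_i})_i$. Then $\mathbf Z=\mathbf Z^\epsilon$ and $\mathbf Z'=\mathbf Z^{-\epsilon}$ are independent samples. Define $c_{ii}=0$ and, for $i\ne l$,

$$c_{il}=\lambda\sum_{s,t\in\{+,-\}}w(Z_i^s,Z_l^t).$$

Let $\Omega$ be the event that every column sum of this matrix is at most $\lambda\gamma$. It does not depend on the signs.

We claim that $\mathbb P(\Omega^c)\le e^{-u}$. This is clear if $\beta=0$. Otherwise, given $Z_l^t$, the sum $T=\sum_{i\ne l}\sum_sw(Z_i^s,Z_l^t)$ has independent terms in $[0,\beta]$ and mean at most $2n\tau$. Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb Ee^{T/\beta}\le e^{4n\tau/\beta}$. Markov's inequality and a union bound over $(l,t)$ prove the claim.

On $\Omega$, we have $\sum c_{il}^2\le4\lambda^2n\beta\gamma$. Conditionally on the $2n$ points, apply Lemma 5.1 on $\{\epsilon:\mathbf Z^\epsilon\in G\}$ to

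$$h_i(\epsilon)=\lambda\big[\varphi_i(\mathbf Z^\epsilon,Z_i^+)-\varphi_i(\mathbf Z^\epsilon,Z_i^-)\big].$$

With $a_i=g_i(Z_i)$ and $a_i'=g_i(Z_i')$, this gives

$$\mathbb E\Big[\mathbf 1_{\Omega\cap\{\mathbf Z\in G\}}\prod_i\big(1+\lambda(a_i-a_i')\big)\Big]\le e^{120\lambda^2n\beta\gamma}.$$

Use Markov's inequality and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. On $\Omega\cap\{\mathbf Z\in G\}$, outside an event of probability at most $e^{-u}$,

$$\sum_i(\lambda a_i-2\lambda^2a_i^2)\le\sum_i(\lambda a_i'+2\lambda^2a_i'^2)+120\lambda^2n\beta\gamma+u.$$

Given $\mathbf Z$, the $a_i'$ are independent. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathbb E\big[e^{\lambda a_i'+2\lambda^2a_i'^2}\mid\mathbf Z\big]\le\exp(\lambda Pg_i+4\lambda^2Pg_i^2).$$

Put $\hat v=n^{-1}\sum a_i^2$ and $\eta=120\lambda\beta\gamma+2u/(\lambda n)$. After excluding a further event of probability at most $e^{-u}$, we get

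$$\frac1n\sum_i(a_i-Pg_i)\le2\lambda\hat v+4\lambda v+\eta.\tag{5.2}$$

The functions $-\varphi_i$ and $\varphi_i^2/2$ also satisfy (5.1). For the latter, (5.2) gives

$$(\hat v-v)/2\le\lambda\hat v/2+\lambda v+\eta,$$

so that $\hat v\le2v+3\eta$. Substituting this in (5.2), for $\varphi_i$ and for $-\varphi_i$, yields the bound $8\lambda v+2\eta$. Together with $\Omega^c$, we have excluded seven events. ∎

### 5.2. Proofs of Theorem 2.2 and Corollary 2.3

Let $G$ be the set of samples for which the event in (S)3 holds. Fix $j$ and, for $i\in I_k$, put

$$\varphi_i(\mathbf Z,z)=Q(z,\hat f_j(D_k))-Q(z,f^*).$$

Since $D_k$ omits the index $i$, (S)1 implies (5.1) with $w=w_j$. Define

$$\hat{\mathcal E}_j=R_{n,V}(\hat f_j)-\frac1n\sum_iQ(Z_i,f^*),\qquad\bar{\mathcal E}_j=\frac1V\sum_k\mathcal E(\hat f_j(D_k)).$$

By (A) and concavity, $v\le K\bar{\mathcal E}_j^{1/\kappa}$. Take

$$\gamma=8n\tau+2\beta_{\max}(u+\log(2n)),\qquad s=\Big(\frac un\Big)^{\frac\kappa{2\kappa-1}},\qquad\lambda=a\min\Big\{\frac{s^{1-1/\kappa}}{8K},\frac1{240(1+\gamma)}\Big\}.$$

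The three terms in Proposition 5.2 then satisfy

$$8\lambda v\le a(\bar{\mathcal E}_j+s),\qquad240\lambda\beta_j\gamma\le a\beta_j,\qquad\frac{4u}{\lambda n}\le\frac{32Ks}a+\frac{960(1+\gamma)u}{an}.$$

By a union bound, with probability at least $1-\delta-e^{-x}$, we have $\mathbf Z\in G$ and, for all $j$,

$$|\hat{\mathcal E}_j-\bar{\mathcal E}_j|\le a\bar{\mathcal E}_j+a\beta_j+c\rho(u)/a.$$

As $\hat{\mathcal E}_{\hat\jmath}\le\hat{\mathcal E}_j$, it follows that, for all $j$,

$$(1-a)\bar{\mathcal E}_{\hat\jmath}-a\beta_{\hat\jmath}\le(1+a)\bar{\mathcal E}_j+a\beta_j+c\rho(u)/a.\tag{5.3}$$

Integrating (S)1 for the pair $D^{(n)},D_k$ gives $|\mathcal E_j-\bar{\mathcal E}_j|\le n_C\tau$. This proves Theorem 2.2.

For the corollary, we may assume $u\le n$, since otherwise it follows from $\mathcal E\le1$. Then $\rho(u)\le c(\beta+1/n)u$. Uniform stability and Minkowski's inequality give

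$$|\mathcal E_j^{1/2}-\bar{\mathcal E}_j^{1/2}|\le n_C\beta.$$

Apply (5.3) with $a'=a/10$ in place of $a$. For both $\hat\jmath$ and $j$, use $(y+y')^2\le(1+a')y^2+(1+1/a')y'^2$. The resulting leading constant is $(1+a')^3/(1-a')\le1+a$. ∎

### 5.3. Proof of Theorem 2.4

Put $u=x+\log(14p^2)$. Again we may assume $u\le n$. Write $f_j=\hat f_j(D^{(n)})$, $R_j=R(f_j)$ and $\hat R_j=\hat R(e_j)$, and let

$$d_{jl}=\|f_j-f_l\|^2,\qquad\hat d_{jl}=\frac1n\sum_i\big(\hat f_j(D_i)(X_i)-\hat f_l(D_i)(X_i)\big)^2.$$

For every pair $(j,l)$, apply Proposition 5.2 to the two families

$$Q(z,\hat f_l(D_i))-Q(z,\hat f_j(D_i))\qquad\text{and}\qquad\big(\hat f_l(D_i)(x)-\hat f_j(D_i)(x)\big)^2.$$

Both satisfy (5.1) with $w\equiv4\beta$, and for both $v\le4(d_{jl}+4\beta)$. Their integrals are within $4\beta$ of $R_l-R_j$ and $d_{jl}$, respectively. Take $\gamma=48n\beta$ and $\lambda=1/(160(1+\gamma))$. With probability at least $1-e^{-x}$, for all $j,l$,

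$$\max\big\{|(\hat R_l-\hat R_j)-(R_l-R_j)|,\ |\hat d_{jl}-d_{jl}|\big\}\le\frac{d_{jl}}5+\eta,\tag{5.4}$$

where $\eta=c(\beta+1/n)u$.

Fix $j$ and put

$$U=\frac12\sum_{l,m}\hat\theta_l\hat\theta_md_{lm},\qquad W=\sum_l\hat\theta_ld_{jl}.$$

Define $\hat U$ and $\hat W$ likewise from $\hat d$. The bias–variance identity gives

$$R(\bar f_{QCV})=\sum_l\hat\theta_lR_l-U,\qquad W-U=\|\bar f_{QCV}-f_j\|^2\ge0,$$

and the same identities hold for the empirical quantities.

The criterion defining $\hat\theta$ is the squared empirical norm of the combined predictions plus an affine function of $\theta$. By first-order optimality, its value at $e_j$ exceeds its minimum by at least $\hat W-\hat U$. These two values are $2\hat R_j$ and $2\sum_l\hat\theta_l\hat R_l-\hat U$. Hence

$$\sum_l\hat\theta_l(\hat R_l-\hat R_j)\le\hat U-\hat W/2.$$

Combining this with (5.4) and $U\le W$, we get

$$R(\bar f_{QCV})-R_j\le(\hat U-U)-\frac{\hat W}2+\frac W5+\eta\le\frac U5-\frac{2W}5+\frac W5+2\eta\le2\eta.\qquad∎$$

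### 5.4. Proof of Theorem 3.1

We may assume $\varepsilon\le1/8$. Let $\mathcal X=\{-1,1\}^M$, with coordinates indexed by $t\in\{0,\dots,M-1\}$, and let $\nu$ be uniform on $\mathcal U=\mathcal X\times\{-1,1\}$. For $\alpha\in(0,1/2]$, let $\nu_t$ have density $1+\alpha sx_t$ with respect to $\nu$. The values of $M$ and $\alpha$ are chosen below.

All our regression functions have the form $f_t(x)=1/2+\alpha x_t/4$, so that $\|f_t-f_{t'}\|^2=\alpha^2/8$ for $t\ne t'$. If $f_{\hat t}$ is the one closest to $\bar f$, then

$$\|\bar f-f_t\|^2\ge\frac{\alpha^2}{32}\mathbf 1\{\hat t\ne t\}.$$

We always have $\alpha^2\ge\psi/16$. For the lower bound, it is thus enough to show that, under some prior, every guess $\hat t$ is wrong with probability at least $c$.

For a collection $T$ of points $(x,s)\in\mathcal U$, let $A_t(T)$ count those with $x_t=s$. Write $A_t$ for this count in a sample $U_1,\dots,U_n$, where $U_i=(X_i,S_i)$. The density of $\nu_t^{\otimes n}$ with respect to $\nu^{\otimes n}$ is $L(A_t)$, where

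$$L(b)=(1+\alpha)^b(1-\alpha)^{n-b}.$$

Under $\nu_t^{\otimes n}$, the count $A_t$ has law $\operatorname{Bin}(n,(1+\alpha)/2)$. For $t'\ne t$, the count $A_{t'}$ has law $\operatorname{Bin}(n,1/2)$ and is independent of $A_t$.

**Case 1: $\beta<1/n$.** This is the classical lower bound for fixed functions (cf. [22]). Take $M=p$, $\alpha^2=\frac18\min\{1,(\log p)/n\}$ and $Y=1/2+S/4$. The statistics are the fixed functions $f_t$, so one of them has excess risk zero. If $t$ is uniform,

$$\mathbb P(\hat t=t)\le\frac1p\,\mathbb E_\nu\max_tL(A_t)\le p^{-1/2}(1+\alpha^2)^{n/2}\le p^{-7/16}<\frac34.$$

**Case 2: $\beta\ge1/n$ and $p\ge p_0:=2^{17}$.** Take

$$\alpha^2=\tfrac18\min\{1,\beta\log p\},\qquad m=\lfloor\alpha/(4\beta)\rfloor<n.$$

We hide messages in the noise, using the additive secret sharing scheme of [13]. Any $n-m$ observations with distinct $U_i$ will determine $t$ for a statistician who knows $t$ modulo $p$. Without that knowledge, even the full sample will often be insufficient.

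*The messages.* Partition $\mathbb Z$ into intervals $J_q$ of $4m+1$ consecutive integers. By averaging over translations, we can choose the partition so that

$$\nu_t^{\otimes n}(A_t-m\text{ and }A_t\text{ lie in different intervals})\le1/4.\tag{5.5}$$

Let $J_q^+=(J_q+\{0,\dots,m\})\cap\{0,\dots,n\}$, and keep the indices $q$ for which this set is nonempty. Put

$$s_q=\nu_t^{\otimes n}(A_t\in J_q^+),\qquad L_q=\max_{J_q^+}L,\qquad M_q=\lceil16L_q/s_q\rceil.$$

These numbers depend on neither $t$ nor $M$. Each integer lies in at most two sets $J_q^+$, so $\sum_qs_q\le2$. Since $s_q\le L_q$, we have $M_q\le17L_q/s_q$. The diameter of $J_q^+$ is at most $5m$, so

$$\frac{L_q}{\min_{J_q^+}L}\le\Big(\frac{1+\alpha}{1-\alpha}\Big)^{5m}\le e^{15\alpha m}\le\sqrt p.\tag{5.6}$$

Choose for $M$ a common multiple of $p$ and all the $M_q$, large enough that $n^22^{-M}\le\varepsilon$. The $U_i$ are then distinct with probability at least $1-\varepsilon$.

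Call $t'\ne t$ a *$q$-rival* of $t$ if $t'\equiv t\pmod p$ and $\lfloor t'/M_q\rfloor=\lfloor t/M_q\rfloor$. There are at most $M_q/p$ of them. For a set $T\subset\mathcal U$ of cardinality $n-m$, let $q$ be such that $A_t(T)\in J_q$, and define

$$\mu_t(T)=\begin{cases}t&\text{if }A_{t'}(T)\in J_q\text{ for some $q$-rival }t'\text{ of }t,\\(q,\lfloor t/M_q\rfloor)&\text{otherwise.}\end{cases}$$

We encode all these messages as distinct elements of a finite abelian group $\Gamma$. By construction,

$$t\ne t'\ \text{ and }\ t\equiv t'\pmod p\quad\Longrightarrow\quad\mu_t(T)\ne\mu_{t'}(T).\tag{5.7}$$

*The distributions.* A *key* for $t$ is an array $\omega=(\omega_{T,\xi})$ of elements of $\Gamma$, indexed by the sets $T$ above and the points $\xi\in T$, such that

$$\sum_{\xi\in T}\omega_{T,\xi}=\mu_t(T)\quad\text{for every }T.$$

The *share* of $\xi$ is $\omega(\xi)=(\omega_{T,\xi})_{T\ni\xi}$. For each $\xi$, fix an injection $\iota_\xi$ from the finite set of possible shares into $(0,1/4)$. Let $\pi_{t,\omega}$ be the law of $(X,Y)$, where $U=(X,S)\sim\nu_t$, $\zeta$ is an independent uniform sign, and

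$$Y=\frac12+\frac S4+\zeta\,\iota_U(\omega(U)).$$

Then $Y\in[0,1]$ and the regression function is $f_t$. Observing $(X,Y)$ is equivalent to observing $U$, $\zeta$ and the share of $U$. Let $\mathcal P$ consist of all the $\pi_{t,\omega}$.

*The statistics.* Let $\mathcal D_t$ be the collection of data sets of size $n$ which lie in the support of some $\pi_{t,\omega}$ and whose $U_i$ are distinct. Let $t\ne t'$ be congruent modulo $p$. If $D\in\mathcal D_t$ and $D'\in\mathcal D_{t'}$ had $n-m$ observations in common, adding the corresponding entries of their shares would contradict (5.7). Hence $|D\triangle D'|\ge2m+2$.

For a data set $D$ of any size, put $\Delta_t(D)=\min_{D'\in\mathcal D_t}|D\triangle D'|$ and

$$\hat f_j(D)(x)=\frac12+\frac\alpha4\sum_{t\equiv j\ (\mathrm{mod}\ p)}x_t\Big(1-\frac{\Delta_t(D)}{m+1}\Big)_+.$$

By the separation just proved, at most one index $t$ contributes to the two sums for $D$ and $D\cup\{z\}$. Thus $\hat f_j$ takes values in $[0,1]$, and adding a point changes it by at most $\alpha/(4(m+1))\le\beta$. Under $\pi_{t,\omega}$, the statistic with $j\equiv t$ returns $f_t$ whenever the $U_i$ are distinct. Its expected excess risk is at most $\varepsilon$.

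*The error of an arbitrary guess.* Draw $t$ uniformly, and then a key uniformly among the keys for $t$. Condition on $t$ and on distinct $U_1,\dots,U_n$. The parts of the key belonging to different sets $T$ are independent. If $T$ is not contained in the sample, its observed entries are independent and uniform on $\Gamma$. If it is, they are uniform subject to having sum $\mu_t(T)$. The conditional law of the data therefore depends on $t$ only through the messages of the subsets of the sample.

Let $E_q$ be the event that the $U_i$ are distinct, that both $A_t-m$ and $A_t$ lie in $J_q$, and that no $q$-rival $t'$ has $A_{t'}\in J_q^+$. For a given rival, (5.6) yields

$$\nu_t^{\otimes n}(A_{t'}\in J_q^+)\le s_q\sqrt p/L_q.$$

By (5.5) and the independence of $A_t$ and $A_{t'}$,

$$\mathbb P(\text{no }E_q\text{ occurs})\le\varepsilon+\frac14+\sum_qs_q\frac{M_q}p\frac{s_q\sqrt p}{L_q}\le\varepsilon+\frac14+\frac{34}{\sqrt p}\le\frac12.$$

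On $E_q$, every subset of the sample of size $n-m$ has the message $(q,b)$, where $b=\lfloor t/M_q\rfloor$. So there are probability kernels $H_{q,b}$, not depending on $t$, such that the conditional law of $\hat t$ on this event is $H_{q,b}(\cdot\mid U_1,\dots,U_n)$. Changing measure to $\nu^{\otimes n}$,

$$\mathbb P(\hat t=t,\,E_q)\le\frac{L_q}M\,\mathbb E_\nu\sum_{b=0}^{M/M_q-1}\ \sum_{t:\lfloor t/M_q\rfloor=b}H_{q,b}(t\mid U_1,\dots,U_n)\le\frac{L_q}{M_q}\le\frac{s_q}{16}.$$

Summing over $q$, we obtain $\mathbb P(\hat t=t)\le1/2+1/8$. Every guess is w with probability at least $3/8$.

**Case 3: $\beta\ge1/n$ and $p<p_0$.** Use the construction of Case 2 with $p_0$ statistics. When the $U_i$ are distinct, the sample and the class of $t$ modulo $p_0$ determine $t$. Hence every guess of that class is wrong with probability at least $3/8-\varepsilon\ge1/4$.

Let $P_j(\mathbf z)$ be the joint probability of class $j$ and sample $\mathbf z$. Applying this to the Bayes guess gives

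$$\frac14\le\sum_{\mathbf z}\Big(\sum_jP_j(\mathbf z)-\max_jP_j(\mathbf z)\Big)\le\sum_{j<l}\sum_{\mathbf z}\min\{P_j(\mathbf z),P_l(\mathbf z)\}.$$

For some pair $(j,l)$, the last inner sum is at least $1/(2p_0^2)$. Keep only the distributions and statistics of these two classes, repeating one statistic to obtain $p$ candidates. Under the prior conditioned on these classes, every guess is wrong with probability at least $1/(2p_0^2)$, an absolute constant. ∎

### 5.5. Proof of Theorem 4.1

Let $F(x,x')$ be the $P^X$-measure of the ball with center $x$ and radius $|x-x'|$. Spheres have measure zero, so the ball may be open or closed. We use three known results.

- For all $x'$ and $t>0$, $P^X\{x:F(x,x')\le t\}\le c_dt$ (cf. [12, Lemma 6.2]).
- With probability at least $1-1/(3n)$, every open ball $B$ satisfies $nP^X(B)\le2|\{i:X_i\in B\}|+c_d\log n$. This is the relative Vapnik–Chervonenkis inequality for balls (cf. [6, Theorem 5.1]).
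- If $\Phi$ is a convex $L$-Lipschitz function of independent variables in $[0,1]$, then $\mathbb P(|\Phi-\operatorname{med}\Phi|\ge s)\le4e^{-s^2/(16L^2)}$ (cf. [21, Theorem 6.6]).

Put $t_k=(2k+c_d\log n)/n$. Let $\mathcal G$ consist of the data sets with at least $n-1$ points and distinct covariates such that, for all $x$ and $k\le n-1$, each of the $k$ nearest neighbors $x'$ of $x$ satisfies $F(x,x')\le t_k$. For $D^{(n)}$ or any $D_i$, the open ball centered at $x$ with such a neighbor on its boundary contains at most $k$ sample points. Hence (S)3 holds with $\delta=1/(3n)$.

Let $N$ and $N'$ be the sets of $k$ nearest neighbors of $x$ in $D,D'\in\mathcal G$. By symmetry, suppose that the last point of $N$ does not come after the last point of $N'$, in the order given by distance and tie-breaking. Then $N\setminus N'\subset D\setminus D'$, and

$$|\hat f_k(D)(x)-\hat f_k(D')(x)|\le|N\setminus N'|/k.$$

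Thus (S)1 and (S)2 hold with

$$w_k(z,z')=\frac2k\mathbf 1\{F(x,x')\le t_k\},\qquad\beta_k=\frac2k,\qquad\tau=\frac{c_d\log n}n.$$

It remains to compare $\beta_k$ with $\mathcal E_k$. Condition on covariates for which $D^{(n)}\in\mathcal G$, and write $\hat f_k(D^{(n)})=\sum_iY_iW_i$. The weights are nonnegative and satisfy $\sum_iW_i=1$, $\sum_iW_i^2=1/k$ and $\int W_i\,dP^X\le\tau$. By Jensen's inequality, $\|\sum_iv_iW_i\|^2\le\tau\sum_iv_i^2$.

Therefore $\Phi=\mathcal E_k^{1/2}$ is a convex $\sqrt\tau$-Lipschitz function of the responses, and its conditional second moment is at least $\sigma^2/k$. By the third result above, with conditional probability at least $1-1/(3n^2)$,

$$\sigma/\sqrt k\le\operatorname{med}\Phi+8\sqrt\tau\le\Phi+c\sqrt{\tau\log n}.$$

A union bound shows that, with conditional probability at least $1-1/(3n)$,

$$\beta_k\le(4\mathcal E_k+c\tau\log n)/\sigma^2\qquad\text{for all }k.$$

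Now apply Theorem 2.2 with $V=n$, $x=\log(3n)$ and $a\sigma^2/15$ in place of $a$. Here $\rho(u)\le c_d(\log^2n)/n$. Since $\sigma^2\le1$, with probability at least $1-1/n$,

$$(1-a/3)\,\mathcal E_{\hat k}\le(1+a/3)\min_k\mathcal E_k+\frac{c_d\log^2n}{a\sigma^2n}.$$

The result follows from $(1+a/3)/(1-a/3)\le1+a$. ∎

## References

[1] Aghbalou, A., Sabourin, A. & Portier, F. (2023). On the bias of K-fold cross validation with stable learners. *AISTATS*, PMLR **206**.

[2] Arlot, S. & Lerasle, M. (2016). Choice of V for V-fold cross-validation in least-squares density estimation. *J. Mach. Learn. Res.* **17**.

[3] Azadkia, M. (2019). Optimal choice of k for k-nearest neighbor regression. arXiv:1909.05495.

[4] Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* **46**, 30–59.

[5] Bellec, P. C. & Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49**, 1864–1903.

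[6] Boucheron, S., Bousquet, O. & Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* **9**, 323–375.

[7] Bousquet, O. & Elisseeff, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* **2**, 499–526.

[8] Bousquet, O., Klochkov, Y. & Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *COLT*, PMLR **125**.

[9] Dai, D., Rigollet, P. & Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* **40**, 1878–1905.

[10] Devroye, L. & Wagner, T. (1979). Distribution-free performance bounds for potential function rules. *IEEE Trans. Inform. Theory* **25**, 601–604.

[11] Feldman, V. & Vondrák, J. (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*, PMLR **99**.

[12] Györfi, L., Kohler, M., Krzyżak, A. & Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

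[13] Ito, M., Saito, A. & Nishizeki, T. (1987). Secret sharing scheme realizing general access structure. *Proc. IEEE Globecom*, 99–102.

[14] Kearns, M. & Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Comput.* **11**, 1427–1453.

[15] Klochkov, Y. & Zhivotovskiy, N. (2021). Stability and deviation optimal risk bounds with convergence rate O(1/n). *NeurIPS* **34**.

[16] Lecué, G. & Mitchell, C. (2012). Oracle inequalities for cross-validation type procedures. *Electron. J. Stat.* **6**, 1803–1837.

[17] Lecué, G. & Rigollet, P. (2014). Optimal learning with Q-aggregation. *Ann. Statist.* **42**, 211–224.

[18] Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* **15**, 958–975.

[19] Nachum, I., Urbanke, R. & Weinberger, T. (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

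[20] Nguyen-Cung, T. & Nguyen, B. T. (2026). Logarithmic-free moment and generalization bounds for uniformly stable algorithms. Preprint; bibliographic details not verified.

[21] Talagrand, M. (1996). A new look at independence. *Ann. Probab.* **24**, 1–34.

[22] Tsybakov, A. B. (2003). Optimal rates of aggregation. In *Learning Theory and Kernel Machines*, LNCS **2777**, 303–313. Springer, Berlin.

[23] van der Vaart, A. W., Dudoit, S. & van der Laan, M. J. (2006). Oracle inequalities for multi-fold cross validation. *Statist. Decisions* **24**, 351–371.
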